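\documentclass{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}
\newcommand{\one}{{\bf 1}}
\newcommand{\B}{\mathscr{B}}

\title{Spectral distribution of the free Jacobi process with a completely positive covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The free Jacobi process is built from two orthogonal projections and a free unitary Brownian motion. For two equal projections, Demni and Hamdi expressed its moment generating function near the origin by integrating a Riccati equation. We extend their theorem to a Brownian motion whose covariance is an arbitrary completely positive map on a von Neumann algebra containing the projections, a setting which includes variance profiles. For any two projections and any time, the operator-valued moment generating function is given on the whole of $\mathbb{C}\setminus[1,\infty)$ by two coupled Riccati equations, one running forward and the other backward in time. We prove that this boundary value problem has exactly one solution under a natural norm constraint. We integrate the equations when the covariance is a non negative combination of nested conditional expectations, and recover the formula of Demni and Hamdi. Finally, we consider a symmetric, irreducible, translation invariant profile of finite variance on $\mathbb{Z}$, both projections being the indicator of a half-line. In the diffusive limit, the spectral distribution at each site is then universal, and is determined by the persistence probabilities of a Gaussian random walk.
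\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Free Jacobi processes, variance profiles and operator-valued free probability}
Let $P,Q$ be orthogonal projections in a tracial non commutative probability space $(\mathscr{A},\tau)$, and let $(Y_t)_{t\ge0}$ be a free unitary Brownian motion (\cite{Bia}) which is free from them. The free Jacobi process
\begin{equation*}
J_t:=PY_tQY_t^{\star}P,
\end{equation*}
introduced in \cite{Dem}, describes the squared singular values of a large corner of a Brownian unitary matrix. Its law was found in \cite{DHH} when $P=Q$ has rank $1/2$. For general projections, its Cauchy-Stieltjes transform solves a partial differential equation (pde), which was studied in \cite{CK} and \cite{IU}. Through the associated L\"owner equation, Hamdi obtained the Lebesgue decomposition of the law for any initial pair (\cite{Ham}).

Our starting point is Theorem 1 of Demni and Hamdi \cite{DH}. Let $P=Q$ have rank $\alpha\in(0,1)$, set $A:=(1-2\alpha)/(2\alpha)$, and let $M(z)$ be the moment generating function of $J_t$ in $(P\mathscr{A}P,\tau/\alpha)$. That theorem provides a map $\mathcal{J}=\mathcal{J}(z)$, defined near the origin, such that
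\begin{equation}\label{DH}
M=\frac{-A+\sqrt{A^2z+(1-z)\mathcal{J}^2}}{1-z}=\mathcal{J}\,\frac{1+\mathcal{V}(\mathcal{J})}{1-\mathcal{V}(\mathcal{J})}-A,\qquad \mathcal{V}(u):=\frac{(u-A-1)(u-A)}{(u+A+1)(u+A)}e^{2\alpha tu}.
\end{equation}
Since then, the $S$-transform of the process has been studied in \cite{DGH}, and the characteristic equations have been solved in parametric form for two nested projections of arbitrary ranks in \cite{BGP}.

In all these works, the entries of the underlying Hermitian noise have the same variance, and this is what produces a closed scalar pde. A noise with a variance profile, such as a band matrix, converges instead to an operator-valued semi-circular element (\cite{Shl1}), whose covariance is a completely positive map. For a single such element, the Cauchy-Stieltjes transform is characterized in \cite{HRS} as the unique solution of a fixed point equation under a positivity constraint. We look for a characterization of the same strength for the free Jacobi process.

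The question also arises for free fermions with noisy hopping. There, the usual Jacobi process corresponds to the complete graph (\cite{BPS}), while spatially extended models lead to freeness with amalgamation (\cite{Ber}).

\subsection{Contribution and main results}
Let $\B$ be a von Neumann algebra, contained in a $C^{\star}$-algebra $\mathscr{A}$ with the same unit $\one$. Let $E:\mathscr{A}\to\B$ be a conditional expectation and let $\eta:\B\to\B$ be completely positive. Fix $t>0$ and consider, in some $\B$-valued $C^{\star}$-probability spaces, products
\begin{equation}\label{Walk}
U_n:=e^{i\sqrt{h}X_{n,n}}\cdots e^{i\sqrt{h}X_{n,1}},\qquad h:=t/n,
\end{equation}
where $X_{n,1},\dots,X_{n,n}$ are self-adjoint, free over $\B$, and satisfy
\begin{equation*}
E[X_{n,j}]=0,\qquad \sup_{n,j}\|X_{n,j}\|<\infty,\qquad \lim_{n\to\infty}\ \max_j\ \sup_{y\in\B,\,\|y\|\le1}\|E[X_{n,j}yX_{n,j}]-\eta(y)\|=0.
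\end{equation*}
We call a unitary $Y_t\in\mathscr{A}$ a \emph{free unitary Brownian motion with covariance $\eta$ at time $t$} if its $\B$-valued $\star$-moments are the weak-$\star$ limits of those of such products along a free ultrafilter. This is the product form of the equation $dY_t=i\,dX_t\,Y_t-\frac12\eta(\one)Y_t\,dt$.

Such a unitary exists for every $\eta$. Indeed, one may use free semi-circular elements of covariance $\eta$ (\cite{Spe}, \cite{Shl2}), view $(U_n)_n$ as an element of the algebra of bounded sequences, and take for $E$ the weak-$\star$ limit of the expectations.

The usual Brownian motion, free from $\B$, is the case $\eta=\tau(\cdot)\one$. Indeed, its increments over time $h$ are free, have mean $e^{-h/2}$, and have a symmetric law supported in an arc of length $O(\sqrt h)$ around $1$ (\cite{Bia}, \cite{Bia1}). It is therefore itself of the form \eqref{Walk} for large $n$.

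For $a,b\in\B$ with $\|a\|\|b\|<1$, set
\begin{equation}\label{klpq}
k:=(\one-ab)^{-1}-\tfrac12,\quad l:=(\one-ba)^{-1}-\tfrac12,\quad p:=a(\one-ba)^{-1},\quad q:=b(\one-ab)^{-1},
\end{equation}
and
\begin{equation*}
\Phi(a,b):=\eta(q)-\eta(l)b-b\,\eta(k)+b\,\eta(p)b,\qquad \Sigma(a,b):=2\begin{pmatrix}-l&q\\-p&k\end{pmatrix}.
\end{equation*}
Maps defined on $\B$ act on matrices entrywise. Our main result reads as follows.

\begin{teo}\label{Th1}
Let $\eta$ be completely positive, let $t>0$, and let $a,b\in\B$ satisfy $\|a\|\|b\|<1$.
\begin{enumerate}
\item The boundary value problem
\begin{equation}\label{BVP}
\dot b_s=\Phi(a_s,b_s),\quad b_0=b,\qquad\qquad \dot a_s=-\Phi(b_s,a_s),\quad a_t=a,
\end{equation}
has exactly one $C^1$ solution on $[0,t]$ such that $\sup_s\|a_s\|\cdot\sup_s\|b_s\|<1$. This solution satisfies $\|a_s\|\le\|a\|$ and $\|b_s\|\le\|b\|$.
\item If $Y_t$ has covariance $\eta$, then
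\begin{equation}\label{Sub}
E\left[Y_tbY_t^{\star}(\one-aY_tbY_t^{\star})^{-1}\right]=b_t(\one-ab_t)^{-1}.
\end{equation}
\item Let $P,Q\in\B$ be any orthogonal projections and let $J_t=PY_tQY_t^{\star}P$. For $z\in\mathbb{C}\setminus[1,\infty)$, take
\begin{equation*}
a=\psi(z)(2P-\one),\qquad b=2Q-\one,\qquad \psi(z):=\frac{1-\sqrt{1-z}}{1+\sqrt{1-z}}.
\end{equation*}
Then
\begin{equation}\label{MGF}
E\left[P(\one-zJ_t)^{-1}\right]=\frac{1}{\sqrt{1-z}}\,P(\one+ab_t)(\one-ab_t)^{-1}P.
\end{equation}
\end{enumerate}
\end{teo}

Thus the restrictions in \eqref{DH} on the ranks, on the initial position, on the variable $z$ and on the covariance are all removed. Since \eqref{MGF} holds on the whole cut plane, Stieltjes inversion gives the law of $J_t$ in $\varphi\circ E$ for every state $\varphi$ of $\B$. When $\eta=\tau(\cdot)\one$ and $\varphi=\tau$, this is another description of the measure studied in \cite{Ham}. For general $\eta$, we know of no earlier characterization.

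The use of the Earle-Hamilton theorem in the proof is borrowed from \cite{HRS}; here it is applied in a space of paths. We shall see that $\Sigma(a_s,b_s)$ solves a complexified Heisenberg spin equation. For commutative $\B$, equations of this type appear as saddle point equations for exclusion processes and for noisy fermions (\cite{TKL}, \cite{SBN}, \cite{GS}).

For the following class of covariances, which contains the hierarchical variance profiles, the differential equations can be integrated. What remains is a transcendental equation satisfied by $a_0$.

\begin{pro}\label{Pr1}
Let $E_1,\dots,E_m$ be conditional expectations from $\B$ onto unital $C^{\star}$-subalgebras $\B_1\supset\dots\supset\B_m$, with $E_jE_i=E_j$ for $i\le j$. Let $\eta=c_1E_1+\dots+c_mE_m$ with $c_j\ge0$. For the solution of Theorem \ref{Th1}, set $\Sigma_0:=\Sigma(a_0,b)$ and
\begin{equation*}
\begin{pmatrix}g_{11}&g_{12}\\g_{21}&g_{22}\end{pmatrix}:=e^{tc_mE_m(\Sigma_0)/2}\cdots e^{tc_1E_1(\Sigma_0)/2}.
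\end{equation*}
Then
\begin{equation*}
b_t=(g_{11}b+g_{12})(g_{21}b+g_{22})^{-1},\qquad a=(g_{21}+g_{22}a_0)(g_{11}+g_{12}a_0)^{-1}.
\end{equation*}
\end{pro}

Formula \eqref{DH} belongs to the case $m=1$, $\B=\mathbb{C}^2$. Our last result concerns band covariances. Let $\B=\ell^{\infty}(\mathbb{Z})$ and $(\eta f)(x)=\sum_r\eta_rf(x+r)$, where
\begin{equation}\label{Band}
\eta_r=\eta_{-r}\ge0,\qquad \{r:\eta_r>0\}\text{ generates }\mathbb{Z},\qquad \sigma^2:=\sum_{r\in\mathbb{Z}}r^2\eta_r<\infty.
\end{equation}
Let $P=Q$ be the indicator of $\{x\le0\}$. For $x\le0$, denote by $\mu_{t,x}$ the spectral distribution of $J_t$ in the state $E[\,\cdot\,](x)$.

\begin{teo}\label{Th2}
Assume \eqref{Band}, and let $(G_n)_{n\ge0}$ be a random walk with standard Gaussian steps and $G_0=0$. Then for every $n\ge1$,
\begin{equation*}
\lim_{t\to\infty}\ \sup_{x\le0}\left|\int(1-\lambda)^n\mu_{t,x}(d\lambda)-\mathbb{P}\left(\max(G_1,\dots,G_n)<\frac{x}{\sigma\sqrt t}\right)\right|=0.
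\end{equation*}
In particular, if $t\to\infty$ and $x/(\sigma\sqrt t)\to y\le0$, then $\mu_{t,x}$ converges weakly to a law which depends only on $y$. For $y=0$, it is the arcsine law.
\end{teo}

The proof adapts the inverse scattering solution of the macroscopic fluctuation theory of the exclusion process, due to Mallick, Moriya and Sasamoto \cite{MMS}. The Wiener-Hopf structure of that problem was found in \cite{GPRIB}. These works treat continuum equations, and we have no exact Lax pair for \eqref{BVP}. We prove that the scattering relation holds on the lattice up to an error which vanishes as $t\to\infty$.

Theorem \ref{Th1} is proved in Section 2. Section 3 contains the proof of Proposition \ref{Pr1} and the derivation of \eqref{DH}. Theorem \ref{Th2} is proved in Section 4.

\section{Analysis of the characteristic system: proof of Theorem \ref{Th1}}
We first solve \eqref{BVP}, then rewrite it as a Heisenberg equation. We next compute the effect of one factor of \eqref{Walk} on the resolvent, and conclude by comparing the two evolutions. Note that exchanging $a$ and $b$ in \eqref{klpq} exchanges $k$ with $l$ and $p$ with $q$, and that
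\begin{equation}\label{Rel}
k=aq+\tfrac12,\qquad l=qa+\tfrac12,\qquad p=a+aqa.
\end{equation}

\subsection{Global solvability of the Riccati equations}
We use the Earle-Hamilton theorem (\cite{EH}): if $\mathcal{D}$ is a bounded domain in a complex Banach space, then a holomorphic self-map of $\mathcal{D}$ whose image lies at a positive distance from the complement of $\mathcal{D}$ has exactly one fixed point.

Choose $\rho_1>\|a\|$ and $\rho_2>\|b\|$ with $\rho_1\rho_2<1$. Let $\mathcal{D}=\mathcal{D}(\rho_1,\rho_2)$ be the set of continuous paths $(a_s,b_s)_{0\le s\le t}$ such that $\sup_s\|a_s\|<\rho_1$ and $\sup_s\|b_s\|<\rho_2$. Given such a path, define $k_s,l_s,p_s,q_s$ by \eqref{klpq} and consider the decoupled equations
\begin{align}
\partial_s\hat b_s&=\eta(q_s)-\eta(l_s)\hat b_s-\hat b_s\eta(k_s)+\hat b_s\eta(p_s)\hat b_s,& \hat b_0&=b,\label{Fro}\\
-\partial_s\hat a_s&=\eta(p_s)-\eta(k_s)\hat a_s-\hat a_s\eta(l_s)+\hat a_s\eta(q_s)\hat a_s,& \hat a_t&=a.\nonumber
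\end{align}

\begin{lem}\label{L1}
Both equations have solutions on $[0,t]$. The map $(a_s,b_s)_s\mapsto(\hat a_s,\hat b_s)_s$ is holomorphic, and it sends $\mathcal{D}$ into $\mathcal{D}(\rho_1',\rho_2')$ for some $\rho_1'<\rho_1$ and $\rho_2'<\rho_2$.
\end{lem}

\begin{proof}
By symmetry and time reversal, it suffices to treat $\hat b$. Solve the linear system
\begin{equation*}
\dot u=\eta(q_s)v-\eta(l_s)u,\qquad \dot v=\eta(k_s)v-\eta(p_s)u,\qquad u_0=b,\quad v_0=\one.
\end{equation*}
Its coefficients are bounded uniformly on $\mathcal{D}$. Hence $\|v_s\|\le C$, with $C$ independent of the path.

Next, set
\begin{equation*}
T:=\begin{pmatrix}0&\rho_2a_s\\ b_s/\rho_2&0\end{pmatrix},\qquad \Gamma:=(\one-T)^{-1}-\tfrac12=\begin{pmatrix}k_s&\rho_2p_s\\ q_s/\rho_2&l_s\end{pmatrix}.
\end{equation*}
Since $\|T\|<1$, we have $\Gamma+\Gamma^{\star}=(\one-T)^{-1}(\one-TT^{\star})(\one-T^{\star})^{-1}\ge0$. The complete positivity of $\eta$ then gives
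\begin{equation*}
\partial_s\left(\rho_2^2v^{\star}v-u^{\star}u\right)=\begin{pmatrix}\rho_2v\\-u\end{pmatrix}^{\star}\eta(\Gamma+\Gamma^{\star})\begin{pmatrix}\rho_2v\\-u\end{pmatrix}\ge0.
\end{equation*}
Therefore $\rho_2^2v_s^{\star}v_s-u_s^{\star}u_s\ge\varepsilon:=\rho_2^2-\|b\|^2>0$. In particular, $\|v_s^{-1}\|\le\rho_2/\sqrt\varepsilon$ whenever $v_s$ is invertible. The set of such $s$ is thus closed as well as open, and it contains $0$. So it is all of $[0,t]$.

Differentiation shows that $\hat b_s:=u_sv_s^{-1}$ solves \eqref{Fro}, and
\begin{equation*}
\rho_2^2-\hat b_s^{\star}\hat b_s\ge\varepsilon(v_sv_s^{\star})^{-1}\ge\varepsilon/C^2.
\end{equation*}
Finally, $(u,v)$ is a locally uniformly convergent series of iterated integrals of the coefficients. Hence $\hat b$ depends holomorphically on the path.
\end{proof}

By uniqueness for the Cauchy problem, the fixed points of this map are exactly the solutions of \eqref{BVP} lying in $\mathcal{D}$. So each domain $\mathcal{D}(\rho_1,\rho_2)$ contains exactly one solution. The intersection of two such domains is another one, hence this solution does not depend on $(\rho_1,\rho_2)$.

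Every solution with $\sup\|a_s\|\sup\|b_s\|<1$ lies in one of these domains, which proves uniqueness. Letting $\rho_1\downarrow\|a\|$ and $\rho_2\downarrow\|b\|$ gives the two norm bounds. Part (1) is proved.

\subsection{A Heisenberg equation}
From now on, $(a_s,b_s)$ is the solution just constructed and $\Sigma_s:=\Sigma(a_s,b_s)$. Set
\begin{equation*}
W_s:=\begin{pmatrix}\one&b_s\\a_s&\one\end{pmatrix},\qquad D_s:=\begin{pmatrix}\eta(q_s)a_s-\eta(l_s)&0\\0&\eta(k_s)-\eta(p_s)b_s\end{pmatrix}.
\end{equation*}
The matrix $W_s$ is invertible because $\one-a_sb_s$ is. From \eqref{Rel} and $q(\one-ab)=b$, we get
\begin{equation}\label{Diag}
\Sigma_s=W_s\begin{pmatrix}-\one&0\\0&\one\end{pmatrix}W_s^{-1},\qquad\text{whence}\quad\Sigma_s^2=\one.
\end{equation}
Entry by entry, the differential equations \eqref{BVP} say that
\begin{equation}\label{W}
\dot W_s=\tfrac12\eta(\Sigma_s)W_s-W_sD_s.
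\end{equation}
Since $D_s$ is diagonal, \eqref{Diag} and \eqref{W} yield
\begin{equation}\label{Heis}
\dot\Sigma_s=\tfrac12[\eta(\Sigma_s),\Sigma_s].
\end{equation}
For $c,f\in\B$, define
\begin{align*}
\Lambda(c,f)&:=\eta(f)(cf+\tfrac12)+(fc+\tfrac12)\eta(f)-\eta(fc+\tfrac12)f-f\eta(cf+\tfrac12),\\
\Theta(c,f)&:=\eta(c+cfc)-\eta(cf+\tfrac12)c-c\,\eta(fc+\tfrac12)+c\,\eta(f)c.
\end{align*}
In view of \eqref{Rel}, the upper right entry of \eqref{Heis} and the second equation in \eqref{BVP} read
\begin{equation}\label{qa}
\dot q_s=\Lambda(a_s,q_s),\qquad \dot a_s=-\Theta(a_s,q_s).
\end{equation}

\subsection{Expansion of one step}
Write $F(c,B):=B(\one-cB)^{-1}$. For $V$ unitary and $\epsilon$ small in norm, we have
\begin{equation}\label{Res}
F(c,VBV^{\star})=VF(V^{\star}cV,B)V^{\star},\qquad F(c+\epsilon,B)=F(c,B)\left(\one-\epsilon F(c,B)\right)^{-1}.
\end{equation}

\begin{lem}\label{L2}
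Let $X=X_{n,j}$ be free over $\B$ from a $C^{\star}$-algebra $\mathscr{C}\supset\B$, and let $V:=e^{i\sqrt hX}$. Let $c\in\B$ and $B\in\mathscr{C}$ satisfy $\|c\|\le\|a\|$ and $\|B\|\le\|b\|$. With $F:=F(c,B)$ and $f:=E[F]$, we have
\begin{equation*}
E[F(c,VBV^{\star})]=f+h\Lambda(c,f)+hE[F\,\Theta(c,f)F]+o(h)
\end{equation*}
as $n\to\infty$, uniformly in $j,c,B$.
\end{lem}

\begin{proof}
Let $y_1,y_2,y_3\in\mathscr{C}$. Centering these elements and using freeness, we get $E[y_1Xy_2]=0$ and
\begin{equation}\label{Ito}
E[y_1Xy_2Xy_3]=E\big[y_1E[XE[y_2]X]y_3\big]=E\big[y_1\eta(E[y_2])y_3\big]+o(1)\|y_1\|\|y_2\|\|y_3\|.
\end{equation}
Apply \eqref{Res} with
\begin{equation*}
\epsilon=V^{\star}cV-c=-i\sqrt h[X,c]-\tfrac h2[X,[X,c]]+O(h^{3/2}),
\end{equation*}
and expand in powers of $\sqrt h$. The term of order $\sqrt h$ has zero expectation, and the remainder after order $h$ is $O(h^{3/2})$. The coefficient of $h$ is
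\begin{equation*}
\Big(-\tfrac12[X,[X,F]]+\big[X,F[X,c]F\big]\Big)+F\Big(-\tfrac12[X,[X,c]]-[X,c]F[X,c]\Big)F.
\end{equation*}
The two parentheses are respectively equal to
\begin{gather*}
XFX(cF+\tfrac12)+(Fc+\tfrac12)XFX-X(Fc+\tfrac12)XF-FX(cF+\tfrac12)X,\\
X(c+cFc)X-X(cF+\tfrac12)Xc-cX(Fc+\tfrac12)X+cXFXc.
\end{gather*}
The lemma now follows from \eqref{Ito}.
\end{proof}

\subsection{Comparison: end of the proof of Theorem \ref{Th1}}
Fix $n$. Set $B_0:=b$ and $B_j:=e^{i\sqrt hX_{n,j}}B_{j-1}e^{-i\sqrt hX_{n,j}}$, and then $F_j:=F(a_{jh},B_j)$ and $f_j:=E[F_j]$. By part (1), the $F_j$ are well defined and uniformly bounded. Since $\|B_{j+1}-B_j\|=O(\sqrt h)$, equations \eqref{qa} and \eqref{Res} give
\begin{equation*}
F_{j+1}=F(a_{jh},B_{j+1})-hF_j\Theta(a_{jh},q_{jh})F_j+o(h).
\end{equation*}
By Lemma \ref{L2} and \eqref{qa}, we have uniformly in $j$
\begin{align*}
f_{j+1}&=f_j+h\Lambda(a_{jh},f_j)+hE\big[F_j\big(\Theta(a_{jh},f_j)-\Theta(a_{jh},q_{jh})\big)F_j\big]+o(h),\\
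q_{(j+1)h}&=q_{jh}+h\Lambda(a_{jh},q_{jh})+o(h).
\end{align*}
The maps $\Lambda$ and $\Theta$ are Lipschitz on bounded sets, so that
\begin{equation*}
\|f_{j+1}-q_{(j+1)h}\|\le(1+Ch)\|f_j-q_{jh}\|+o(h).
\end{equation*}
As $f_0=q_0$, it follows that $f_n=E[F(a,U_nbU_n^{\star})]$ tends to $q_t$ in norm. The Neumann series of $F(a,U_nbU_n^{\star})$ converges uniformly in $n$, so the limit is also $E[F(a,Y_tbY_t^{\star})]$. This proves \eqref{Sub}.

For part (3), let $\zeta:=\psi(z)$, so that $|\zeta|<1$. Let $R:=2P-\one$, and consider the unitary $U:=RY_t(2Q-\one)Y_t^{\star}$. Multiplying \eqref{Sub} on the left by $2a$ and adding $\one$, we get
\begin{equation*}
E\left[(\one+\zeta U)(\one-\zeta U)^{-1}\right]=(\one+ab_t)(\one-ab_t)^{-1}.
\end{equation*}
Now $RUR=U^{\star}$ and $RP=P$. Hence $PU^jP=P(U^{\star})^jP$ for all $j$, the operator $U+U^{\star}$ commutes with $P$, and $P(U+U^{\star})=4J_t-2P$. Averaging over $U$ and $U^{\star}$ gives
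\begin{equation*}
P\,\frac{\one+\zeta U}{\one-\zeta U}\,P=P\,\frac{1-\zeta^2}{1+\zeta^2-\zeta(U+U^{\star})}=P\,\frac{1-\zeta^2}{(1+\zeta)^2-4\zeta J_t}=\sqrt{1-z}\,P(\one-zJ_t)^{-1},
\end{equation*}
because $4\zeta/(1+\zeta)^2=z$ and $(1-\zeta)/(1+\zeta)=\sqrt{1-z}$. Applying $E$ completes the proof. \qed

\begin{rem}
The theorem also applies to $Y_t\otimes I_d$ over $M_d(\B)$. Take $b$ diagonal and $a$ supported on the superdiagonal. Then \eqref{Sub} gives every mixed moment of $\B$ and $Y_t\B Y_t^{\star}$. These moments therefore depend only on $(\eta,t)$, and not on the choices made in \eqref{Walk}.
\end{rem}

\section{Nested covariances: proof of Proposition \ref{Pr1}}

\subsection{Integration of the Heisenberg equation}
Set $e_j:=\exp(sc_jE_j(\Sigma_0)/2)\in M_2(\B_j)$. Define $\Sigma^{(0)}:=\Sigma_0$ and $\Sigma^{(j)}:=e_j\Sigma^{(j-1)}e_j^{-1}$.

We claim that $E_j(\Sigma^{(i)})=E_j(\Sigma_0)$ whenever $i\le j$. This is clear for $i=0$. If it holds for $i-1$, then
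\begin{equation*}
E_i(\Sigma^{(i)})=e_iE_i(\Sigma_0)e_i^{-1}=E_i(\Sigma_0),
\end{equation*}
and applying $E_j$ gives the claim for $i$.

Since $e_{j+1},\dots,e_m$ belong to $M_2(\B_j)$, we deduce that
\begin{equation*}
E_j(\Sigma^{(m)})=(e_m\cdots e_{j+1})E_j(\Sigma_0)(e_m\cdots e_{j+1})^{-1}.
\end{equation*}
Hence $g_s:=e_m\cdots e_1$ satisfies $\dot g_sg_s^{-1}=\frac12\eta(\Sigma^{(m)})$. So $\Sigma^{(m)}=g_s\Sigma_0g_s^{-1}$ solves \eqref{Heis} with initial value $\Sigma_0$, and it must equal $\Sigma_s$.

Equation \eqref{W} now shows that $W_s=g_sW_0Z_s$, where $Z_s$ is the invertible diagonal matrix defined by $\dot Z_s=-Z_sD_s$ and $Z_0=\one$. The two columns of the identity $g_tW_0=W_tZ_t^{-1}$ give the two formulas of the proposition. \qed

\subsection{Back to the case $\eta=\tau(\cdot)\one$}
Let $\B=\mathbb{C}P\oplus\mathbb{C}(\one-P)$ with $\tau(P)=\alpha$, and take $(a,b)=(zP,P)$ with $z$ small. By the claim above, $\tau(\Sigma_s)$ does not depend on $s$. At $s=t$, formula \eqref{Sub} gives
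\begin{equation*}
\tau(k)=\tau(l)=\alpha(M+A),\qquad \tau(p)=\alpha zM.
\end{equation*}
At $s=0$ we have $q=k+P-\frac12$, so that $\tau(q)=\alpha M$. Writing $Pb_s=\beta_sP$, we obtain
\begin{equation*}
\dot\beta_s=\alpha\left(M-2(M+A)\beta_s+zM\beta_s^2\right),\qquad\beta_0=1,\qquad M=\frac1{1-z\beta_t}.
\end{equation*}

Let $\mathcal{J}$ be the square root of $(M+A)^2-zM^2$ which is close to $A+1$. Solving this relation for $M$ gives the first equality in \eqref{DH}.

Next, $y_s:=M+A-zM\beta_s$ satisfies $\dot y_s=\alpha(\mathcal{J}^2-y_s^2)$, with $y_0=(1-z)M+A$ and $y_t=A+1$. Therefore
\begin{equation*}
\frac{\mathcal{J}-y_0}{\mathcal{J}+y_0}=\frac{\mathcal{J}-A-1}{\mathcal{J}+A+1}e^{2\alpha t\mathcal{J}}.
\end{equation*}
Since $M(y_0+A)=\mathcal{J}^2-A^2$, we have $M(\mathcal{J}\mp y_0)=(\mathcal{J}\pm A)(M+A\mp\mathcal{J})$. The previous display becomes
\begin{equation*}
\frac{M+A-\mathcal{J}}{M+A+\mathcal{J}}=\mathcal{V}(\mathcal{J}),
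\end{equation*}
which is the second expression in \eqref{DH}.

\section{Band covariances: a scattering analysis}
We now prove Theorem \ref{Th2}. Apply Theorem \ref{Th1} with $a=zP$ and $b=\one-P$, where $0<z<z_0$. The constant $z_0\le1/12$ will depend only on $\eta$. We have $|a_s|\le z$ and $|b_s|\le1$.

Let $\nabla f(x):=f(x+1)-f(x)$ and $\mathcal{L}f(x):=\sum_r\eta_r(f(x+r)-f(x))$. Let $\pi_s$ be the convolution kernel of $e^{s\mathcal{L}}$; it is a symmetric probability of variance $\sigma^2s$. As $\B$ is commutative, the first equation in \eqref{BVP} becomes
\begin{equation}\label{Heat}
\dot b_s=\mathcal{L}b_s+N_s,\qquad N_s(x):=\sum_r\eta_r\,p_s(x+r)\big(b_s(x+r)-b_s(x)\big)^2,
\end{equation}
with $|p_s|\le2z$. The function $a_{t-s}/z$ solves the same equation, with $p_s$ replaced by $zq_{t-s}$, which is also bounded by $2z$.

\subsection{A priori estimates}

\begin{lem}\label{L3}
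There exist $z_0>0$ and $C$, depending only on $\eta$, such that for $z<z_0$ and $0<s\le t$,
\begin{equation*}
\|\nabla b_s\|_2\le Cs^{-1/4},\qquad\|\nabla b_s\|_1\le2,\qquad\|b_s-b_0\|_1\le C\sqrt s.
\end{equation*}
Moreover, $s\mapsto\dot b_s$ is continuous from $[0,t]$ to $\ell^1$. The same statements hold for $s\mapsto a_{t-s}/z$.
\end{lem}

\begin{proof}
We treat $b_s$, the other case being identical. We have
\begin{equation*}
\|\pi_s\|_2\le C_0s^{-1/4},\qquad\|\nabla\pi_s\|_2\le C_0s^{-3/4},\qquad\|\nabla\pi_s\|_1\le C_0s^{-1/2}.
\end{equation*}
The first two bounds follow from Plancherel's formula, since irreducibility gives $0\le\hat\pi_s(\xi)\le e^{-cs\xi^2}$ on $[-\pi,\pi]$. For the third, let $r\neq0$ with $\eta_r>0$. The law of a continuous-time simple walk on $r\mathbb{Z}$ is a convolution factor of $\pi_s$, and it is unimodal on $r\mathbb{Z}$ with maximum $O(s^{-1/2})$. Thus $\|\pi_s(\cdot+r)-\pi_s\|_1=O(s^{-1/2})$. The bound follows because $1$ is a finite sum of such integers $r$.

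Let $d_s:=\nabla b_s$. Each difference $b_s(x+r)-b_s(x)$ is, up to sign, a sum of $|r|$ values of $d_s$. So \eqref{Heat} can be written $\dot b_s=\mathcal{M}_sd_s$, where the linear operators $\mathcal{M}_s$ are bounded and norm continuous in $s$, both on $\ell^1$ and on $\ell^{\infty}$. Since $\dot d_s=\nabla\mathcal{M}_sd_s$ and $d_0=\delta_0$, uniqueness in $\ell^\infty$ shows that $d_s$ and $\dot b_s$ are continuous in $\ell^1$.

Duhamel's formula and the inequality $\|b_s(\cdot+r)-b_s\|_2\le|r|\|d_s\|_2$ give
\begin{equation*}
d_s=\pi_s+\int_0^s\nabla\pi_{s-u}*N_u\,du,\qquad\|N_u\|_1\le2z\sigma^2\|d_u\|_2^2.
\end{equation*}
The function $\gamma(s):=\sup_{u\le s}u^{1/4}\|d_u\|_2$ is continuous and vanishes at $0$. As $\int_0^s(s-u)^{-3/4}u^{-1/2}du$ is a constant times $s^{-1/4}$, we get $\gamma\le C_0+C_1z\gamma^2$. If $4C_0C_1z<1$, then $\gamma$ cannot take the value $2C_0$, and so $\gamma<2C_0$.

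It follows that $\|N_u\|_1\le Czu^{-1/2}$. Using Duhamel's formula again, we obtain $\|d_s\|_1\le1+Cz$ and $\|b_s-b_0\|_1\le(\sigma+Cz)\sqrt s$.
\end{proof}

We also need a tail bound at the final time. Let $B$ be the projection $Y_t(\one-P)Y_t^{\star}$, so that $PBP=P-J_t$. Theorem \ref{Th1} with $a=0$ gives $E[B]=\omega:=\pi_t*(\one-P)$. Expanding \eqref{Sub}, we find
\begin{align}
q_t(x)&=\sum_{n\ge1}z^{n-1}E[(PBP)^n](x)=\sum_{n\ge1}z^{n-1}\int(1-\lambda)^n\mu_{t,x}(d\lambda),&&x\le0,\label{Mom}\\
q_t(x)&=b_t(x)=\omega(x)+\sum_{n\ge1}z^nE[(BPB)^n](x),&&x>0.\nonumber
\end{align}
Now $0\le(PBP)^n\le PBP$ and $0\le(BPB)^n\le BPB$. Moreover, the compression of $BPB$ by $\one-P$ equals that of $(\one-B)P(\one-B)\le\one-B$. Together with Chebyshev's inequality, this yields
\begin{equation}\label{Tail}
|q_t(x)-1_{\{x>0\}}|\le2|\omega(x)-1_{\{x>0\}}|\le2\min\left(1,\sigma^2t/x^2\right).
\end{equation}

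\subsection{An approximate scattering relation}
Fix $\xi\in\mathbb{R}$. Set $\theta:=\xi/(2\sigma\sqrt t)$, $w:=e^{2i\theta}$ and
\begin{equation*}
K_-:=(1-w^{-1})\sum_{x\le0}q_t(x)w^x,\qquad K_+:=(1-w^{-1})\sum_{x>0}(b_t(x)-1)w^x.
\end{equation*}

\begin{lem}\label{L4}
For fixed $z\in(0,z_0)$ and $\xi\in\mathbb{R}$,
\begin{equation*}
\lim_{t\to\infty}(1+zK_-)(1-z+zK_+)=1-ze^{-\xi^2/2}.
\end{equation*}
\end{lem}

\begin{proof}
We omit the time $s$ from the notation and write
\begin{equation*}
\Sigma_x:=\Sigma(a_s(x),b_s(x)),\qquad\text{where for scalars}\quad\Sigma(a,b)=\frac1{1-ab}\begin{pmatrix}-1-ab&2b\\-2a&1+ab\end{pmatrix}.
\end{equation*}
Set also $\Sigma_-:=\Sigma(z,0)$ and $\Sigma_+:=\Sigma(0,1)$. Constants below may depend on $\xi$ and $\eta$, but not on $s$, $x$ or $t\ge1$. By Lemma \ref{L3},
\begin{equation}\label{SB}
\sum_{x\le0}|\Sigma_x-\Sigma_-|+\sum_{x>0}|\Sigma_x-\Sigma_+|\le C\sqrt t,\qquad\|\nabla\Sigma\|_1\le C,\qquad\int_0^t\|\nabla\Sigma\|_2^2\,ds\le C\sqrt t.
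\end{equation}

\emph{Step 1: a scattering coefficient.} Let
\begin{equation*}
L_x:=e^{i\theta\Sigma_x}=\cos\theta+i\sin\theta\,\Sigma_x,
\end{equation*}
which discretizes the spectral problem of \cite{Tak}. The powers of $e^{i\theta\Sigma_\pm}$ are uniformly bounded. By \eqref{SB}, the differences $L_x-e^{i\theta\Sigma_\pm}$, taken on the respective half-lines, have a bounded sum of norms. Expanding in these differences shows that all products $L_yL_{y-1}\cdots L_x$ are uniformly bounded.

The column $\mathbf{u}_-:=(0,1)^T$ and the row $\mathbf{u}_+:=(1,-1)$ satisfy $\Sigma_-\mathbf{u}_-=\mathbf{u}_-$ and $\mathbf{u}_+\Sigma_+=-\mathbf{u}_+$. Hence the limits
\begin{equation*}
\phi_x:=\lim_{n\to\infty}e^{-in\theta}L_{x-1}\cdots L_{1-n}\mathbf{u}_-,\qquad\chi_x:=\lim_{n\to\infty}e^{in\theta}\mathbf{u}_+L_n\cdots L_{x+1}
\end{equation*}
exist and are uniformly bounded. Moreover, $\phi_x-e^{i(x-1)\theta}\mathbf{u}_-\to0$ as $x\to-\infty$, and $\chi_x-e^{ix\theta}\mathbf{u}_+\to0$ as $x\to+\infty$.

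The number $\mathcal{T}=\mathcal{T}(s):=\chi_xL_x\phi_x=\chi_0\phi_1$ does not depend on $x$. For a $2\times2$ matrix $H$, put $\langle H\rangle_x:=\chi_xH\phi_x$. The above asymptotics give
\begin{equation}\label{Lim}
\lim_{x\to-\infty}\langle\Sigma_x\rangle_x=e^{-i\theta}\mathcal{T},\qquad\lim_{x\to+\infty}\langle\Sigma_x\rangle_x=-e^{i\theta}\mathcal{T}.
\end{equation}
The recursions $\chi_y=\chi_{y+1}L_{y+1}$ and $\phi_{y+1}=L_y\phi_y$ give
\begin{equation}\label{Step}
\langle H\rangle_y-\langle H\rangle_{y+1}=i\sin\theta\;\chi_{y+1}(\Sigma_{y+1}H-H\Sigma_y)\phi_y.
\end{equation}

\emph{Step 2: its time evolution.} By Lemma \ref{L3}, $\dot\Sigma$ is continuous in $\ell^1$. We may therefore differentiate the finite products and pass to the limit, which gives $\dot{\mathcal{T}}=i\sin\theta\sum_x\langle\dot\Sigma_x\rangle_x$. With $j_{x,r}:=\frac12[\Sigma_{x+r},\Sigma_x]$, equation \eqref{Heis} reads $\dot\Sigma_x=\sum_{r\ge1}\eta_r(j_{x,r}-j_{x-r,r})$. Consequently,
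\begin{equation*}
\dot{\mathcal{T}}=i\sin\theta\sum_{r\ge1}\eta_rI_r,\qquad I_r:=\sum_x\big(\langle j_{x,r}\rangle_x-\langle j_{x,r}\rangle_{x+r}\big).
\end{equation*}
Let $\delta=\delta_{x,r}:=\sum_{y=x}^{x+r-1}|\nabla\Sigma_y|$. Then
\begin{equation*}
|j_{x,r}|\le C\delta,\qquad\sum_x\delta\le Cr,\qquad\sum_x\delta^2\le r^2\|\nabla\Sigma\|_2^2.
\end{equation*}
From \eqref{Step} we first obtain $|I_r|\le Cr^2|\theta|$, with $C$ independent of $r$.

Now fix $r$. For $x\le y\le x+r$, we have $\phi_y=\phi_x+O_r(|\theta|)$, $\chi_y=\chi_x+O_r(|\theta|)$ and $\Sigma_y=\Sigma_x+O(\delta)$. So \eqref{Step} gives
\begin{equation*}
\langle j_{x,r}\rangle_x-\langle j_{x,r}\rangle_{x+r}=ir\theta\,\big\langle[\Sigma_x,j_{x,r}]\big\rangle_x+O_r(\theta^2\delta+|\theta|\delta^2).
\end{equation*}
Let $\Delta:=\Sigma_{x+r}-\Sigma_x$. Since $\Sigma_x^2=\Sigma_{x+r}^2=1$, we have $\Sigma_x\Delta+\Delta\Sigma_x=-\Delta^2$, whence
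\begin{equation*}
[\Sigma_x,j_{x,r}]=\Sigma_x\Delta\Sigma_x-\Delta=-2\Delta+O(\delta^2).
\end{equation*}
Applying \eqref{Step} to $H=\Sigma_{x+r}$, we also have
\begin{equation*}
\langle\Delta\rangle_x=\langle\Sigma_{x+r}\rangle_{x+r}-\langle\Sigma_x\rangle_x+O_r(|\theta|\delta).
\end{equation*}
By \eqref{Lim}, the differences on the right-hand side sum over $x$ to $-2r\cos\theta\,\mathcal{T}$. Altogether,
\begin{equation*}
i\sin\theta\,I_r=-4r^2\theta^2\mathcal{T}+O_r\big(|\theta|^3+\theta^2\|\nabla\Sigma\|_2^2\big).
\end{equation*}

By \eqref{SB}, the integral $\int_0^t|i\sin\theta\,I_r+4r^2\theta^2\mathcal{T}|\,ds$ is $O_r(t^{-1/2})$. It is also at most $Cr^2$. Since $4\theta^2\sum_{r\ge1}r^2\eta_r=\xi^2/(2t)$, dominated convergence in $r$ shows that
\begin{equation*}
\int_0^t\Big|\dot{\mathcal{T}}+\frac{\xi^2}{2t}\mathcal{T}\Big|\,ds\longrightarrow0,\qquad\text{and so}\qquad\mathcal{T}(t)=e^{-\xi^2/2}\mathcal{T}(0)+o(1).
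\end{equation*}

\emph{Step 3: its boundary values.} At $s=0$, whatever $a_0$ is, we have $\Sigma_x\mathbf{u}_-=\mathbf{u}_-$ for $x\le0$ and $\mathbf{u}_+\Sigma_x=-\mathbf{u}_+$ for $x>0$. Thus $\mathcal{T}(0)=\mathbf{u}_+\mathbf{u}_-=-1$.

At $s=t$, set $\mathbf{v}_-:=(1,z)^T$ and $\mathbf{v}_+:=(0,1)$. Since $a_t=zP$, we have
\begin{align*}
L_x\mathbf{u}_-&=e^{i\theta}\mathbf{u}_-+2i\sin\theta\,q_t(x)\mathbf{v}_-,&L_x\mathbf{v}_-&=e^{-i\theta}\mathbf{v}_-,&&x\le0,\\
\mathbf{u}_+L_x&=e^{-i\theta}\mathbf{u}_++2i\sin\theta\,(b_t(x)-1)\mathbf{v}_+,&\mathbf{v}_+L_x&=e^{i\theta}\mathbf{v}_+,&&x>0.
\end{align*}
Multiplying out, we find $\phi_1=\mathbf{u}_-+K_-\mathbf{v}_-$ and $\chi_0=\mathbf{u}_++K_+\mathbf{v}_+$. Therefore
\begin{equation*}
\mathcal{T}(t)=-1+(1-z)K_-+K_++zK_-K_+.
\end{equation*}
This means that $1+z\mathcal{T}(t)=(1+zK_-)(1-z+zK_+)$, and the lemma follows from Step 2.
\end{proof}

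\subsection{Wiener-Hopf factorization: end of the proof of Theorem \ref{Th2}}
Interpolate linearly the values $b_t(x)$ at the points $y=x/(\sigma\sqrt t)$. By Lemma \ref{L3}, the derivatives of the resulting functions are bounded in $L^2(\mathbb{R})$ and have $L^1$ norm at most $2$. Their tails are controlled by \eqref{Tail}, since $b_t=q_t/(1+zq_t)$ on $\{x\le0\}$.

By the Arzel\`a-Ascoli theorem, every sequence $t\to\infty$ thus has a subsequence along which these functions converge uniformly on $\mathbb{R}$. The limit $\beta$ is continuous, has total variation at most $2$, and satisfies $\beta(-\infty)=0$ and $\beta(+\infty)=1$.

For $y\le0$, let $m(y):=1/(1-z\beta(y))$, which is the limit of $1+zq_t$. Dominated convergence, justified by \eqref{Tail}, and an integration by parts give
\begin{equation*}
1+zK_-\to m(0)-\int_{-\infty}^0e^{i\xi y}dm(y),\qquad 1-z+zK_+\to\frac1{m(0)}-z\int_0^{\infty}e^{i\xi y}d\beta(y).
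\end{equation*}
Consider the measures $\nu_-:=dm/m(0)$ on $(-\infty,0)$ and $\nu_+:=zm(0)\,d\beta$ on $(0,\infty)$. Their total variations are at most $12z<1$. By Lemma \ref{L4}, their Fourier transforms satisfy
\begin{equation*}
(1-\hat\nu_-(\xi))(1-\hat\nu_+(\xi))=1-ze^{-\xi^2/2},\qquad\xi\in\mathbb{R}.
\end{equation*}
Both factors have positive real part. Taking principal logarithms, we obtain the identity of finite measures
\begin{equation*}
\sum_{n\ge1}\frac{\nu_-^{*n}}n+\sum_{n\ge1}\frac{\nu_+^{*n}}n=\sum_{n\ge1}\frac{z^n}n\,\mathbb{P}(G_n\in\cdot\,).
\end{equation*}
Restricting it to $(-\infty,0)$ gives
\begin{equation*}
1-\hat\nu_-(\xi)=\exp\Big(-\sum_{n\ge1}\frac{z^n}n\,\mathbb{E}\big[e^{i\xi G_n};G_n<0\big]\Big).
\end{equation*}

Let $T:=\min\{n\ge1:G_n<0\}$. The Baxter-Spitzer identity (\cite{Fel}, Section XVIII.3) states that the right-hand side equals $1-\mathbb{E}[z^Te^{i\xi G_T}]$. Hence
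\begin{equation*}
m(y)-1=m(0)\,\mathbb{E}[z^T;G_T<y],\qquad m(0)=\frac1{1-\mathbb{E}[z^T]}=\frac1{\sqrt{1-z}}.
\end{equation*}
Decomposing the walk at its descending ladder epochs, and then reversing the order of its steps, we get for $y\le0$
\begin{equation*}
m(y)-1=\frac{\mathbb{E}[z^T;G_T<y]}{1-\mathbb{E}[z^T]}=\sum_{n\ge1}z^n\,\mathbb{P}\Big(G_n-\min_{0\le j<n}G_j<y\Big)=\sum_{n\ge1}z^n\,\mathbb{P}\Big(\max_{1\le j\le n}G_j<y\Big).
\end{equation*}

The limit $m$ therefore does not depend on the subsequence. In view of \eqref{Mom}, for any choice of $x=x(t)\le0$ and any $z\in(0,z_0)$,
\begin{equation*}
\sum_{n\ge1}z^n\left[\int(1-\lambda)^n\mu_{t,x}(d\lambda)-\mathbb{P}\Big(\max_{1\le j\le n}G_j<\frac x{\sigma\sqrt t}\Big)\right]\longrightarrow0.
\end{equation*}
The coefficients of this series are bounded by $1$, so each of them tends to zero by Vitali's theorem. As $x(t)$ is arbitrary, the convergence is uniform in $x\le0$.

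Weak convergence follows because the measures are supported in $[0,1]$. Finally, $m(0)=(1-z)^{-1/2}$ is the moment generating function of the arcsine law, which is invariant under $\lambda\mapsto1-\lambda$. \qed

\begin{rem}
By \eqref{Tail}, the limit may be summed over the sites. Kac's formula for the expected minimum of a random walk then gives
\begin{equation*}
\frac1{\sigma\sqrt t}\sum_{x\le0}\int(1-\lambda)^n\mu_{t,x}(d\lambda)\longrightarrow\frac{\mathbb{E}[\max(G_n,0)]}{n}=\frac1{\sqrt{2\pi n}}.
\end{equation*}
These summed values are not new. They are the ones encoded by the formula of Derrida and Gerschenfeld for the current of the exclusion process (\cite{DG}); see \cite{McC} for the connection with noisy fermions. Theorem \ref{Th2} resolves them site by site.
\end{rem}

\end{document}
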